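# The Stability Switch of Prediction-Based Control at an Equilibrium with Rapidly Oscillating Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Prediction-Based Control $x_{n+1}=(1-a_n)f(x_n)+a_nx_n$, $a_n=\alpha+\ell\xi_{n+1}$, with bounded i.i.d. noise. On each side of the equilibrium $K$, the slope $(K-f(x))/(x-K)$ is a positive periodic $C^2$ function of $1/|x-K|$ with nondegenerate critical points, and the controls are small enough for solutions to alternate around $K$. Let $\Lambda$ be the logarithm of the controlled slope, averaged over the noise, the two sides and the phase.

If $\Lambda<0$, the probability of convergence from a uniformly chosen initial value near $K$ tends to one as the neighbourhood shrinks. This holds even without noise, and even when two-cycles accumulate at $K$. If $\Lambda\ge0$ and the control has a density, convergence has probability zero from every $x_0\ne K$. If $\Lambda\ge 0$ and the noise is absent or takes finitely many values, then, outside a null set of $\alpha$, almost every solution leaves a fixed neighbourhood of $K$. Exceptional $\alpha$ can occur.

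For an example of Braverman and Rodkina, the local threshold for typical initial values is about $0.1447$ without noise, whereas the threshold for asymptotic stability is $4/15$.

## 1. Introduction

Let $K>0$ be an equilibrium of the population model $x_{n+1}=f(x_n)$. Prediction-Based Control (PBC), introduced in [16], replaces the model by
$$x_{n+1}=G(a_n,x_n),\qquad G(a,x):=(1-a)f(x)+ax,\qquad a_n=\alpha+\ell\xi_{n+1}. \tag{1}$$
Here $\alpha$ is the nominal control and $\ell\ge0$ is the amplitude of the noise.

For a class of smooth unimodal maps with negative Schwarzian derivative, the sharp deterministic bound for $\alpha$ was found in [11]. Braverman and Rodkina [4] showed that noise can lower this bound. They also treated maps that are not differentiable at $K$, using the largest slopes to the left and to the right of $K$.

One of their examples [4, Example 3] has a slope that oscillates like $\sin\frac1{x-K}$. Its deterministic bound is $4/15\approx0.267$, yet simulations with $\ell=0.05$ showed stabilization from about $0.142$ on. They suggested numerical effects, or an interaction of the noise with the oscillation, as possible causes, and asked for a theory of the strongly oscillatory case.

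We ask whether the noise is responsible for this drop at all. Near $K$, it is responsible for very little of it. The map randomizes its own phase, so a typical solution responds to the geometric mean of the slope and not to its maximum. In the example, the local threshold is $0.1447$ without noise and $0.1417$ with the Bernoulli noise used in [4].

The main result, Theorem 3, shows that the threshold is sharp up to null sets for almost every $\alpha$, when the noise is absent or takes finitely many values. Such noise does not smooth distributions. Infinitely many critical points accumulate at $K$, and they can pass a whole interval of solutions from one to the next, against the mean drift (Example 2). We prove that for almost every $\alpha$ no set of positive measure behaves in this way.

The closest earlier work concerns maps of the half-line. In the coordinate $y=1/|x-K|$, equation (1) multiplies $y$ by a periodic function of $y$, as Chamberland's real extension of the $3x+1$ map does to leading order [5]. For that map, Lygeros and Rozier [12] identified the geometric mean as the growth rate, assuming that the phases are equidistributed. Unconditional metric results are known for piecewise linear analogues with multipliers $1/2$ and $3/2$ [9, 17], which have no critical points. For unfoldings of $|z|^a\sin(b\ln(1/|z|))$, infinitely many critical points were handled on a parameter set of positive measure [2, 14]. Theorem 3 needs no equidistribution hypothesis and holds on a parameter set of full measure. It says nothing about an individual map such as Chamberland's.

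Three ideas are borrowed. Comparison with a random walk through distortion estimates follows Dolgopyat [7] and De Simoi [6]. Parameter exclusion with free and bound times is due to Benedicks and Carleson [3]. The last step uses hyperbolic times as in [1]. We combine these with a lattice-point estimate that excludes three successive near-critical passages.

Section 2 contains the assumptions and auxiliary statements. Section 3 treats arbitrary noise and noise with a density. Section 4 states the main result, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Assumptions and Auxiliary Statements

### 2.1. Assumptions on $f$ and on the noise

**Assumption 1.** The map $f:[0,\infty)\to[0,\infty)$ is continuous, $f(x)>x$ on $(0,K)$, and $0<f(x)<x$ on $(K,\infty)$. For some $\theta_0>0$,
$$f(x)-K=-(x-K)\,L_\pm\!\left(\frac1{|x-K|}\right),\qquad 0<\pm(x-K)\le\theta_0 .$$
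The functions $L_\pm$ are positive, $2\pi$-periodic and $C^2$, and $L_\pm''\neq0$ wherever $L_\pm'=0$.

**Assumption 2.** The $\xi_n$ are i.i.d., $|\xi_n|\le1$, and $[\alpha-\ell,\alpha+\ell]\subset[0,\frac{m}{m+1})$, where $m$ is the smallest value of $L_+$ and $L_-$. The case $\ell=0$ is allowed.

Both assumptions hold throughout. They imply that the controlled slopes
$$g_\pm(a,\varphi):=(1-a)L_\pm(\varphi)-a$$
are positive for all controls in use. Define
$$\Lambda:=\frac1{4\pi}\,\mathbb E\int_0^{2\pi}\ln\big[g_+(\alpha+\ell\xi_1,\varphi)\,g_-(\alpha+\ell\xi_1,\varphi)\big]\,d\varphi. \tag{2}$$
This is a continuous, strictly decreasing function of $\alpha$.

Let $\mathbb P_x$ be the law of the solution with $x_0=x$. We use the events
$$\mathcal U_\theta:=\{0<|x_n-K|\le\theta\ \text{ for all } n\ge0\},\qquad \mathcal E:=\Big\{\lim_{n\to\infty}\tfrac1n\ln|x_n-K|=\Lambda\Big\}.$$

### 2.2. The reciprocal coordinate

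Near $K$ a solution changes side at every step, and $y_n=1/|x_n-K|$ satisfies
$$y_{n+1}=T(a_n,y_n),\qquad T(a,y):=y/g_{\sigma}(a,y),$$
where $\sigma=\sigma_n$ is the sign of $x_n-K$. We usually omit $\sigma$. The letter $C$ denotes constants that may change from line to line, and $\asymp$ means equality up to such factors. A *cell* is an interval $[Y,Y+2\pi)$ with $Y\in2\pi\mathbb N$, on either side of $K$.

**Lemma 1.** *For large $Y$ and each control $a$, the cell $[Y,Y+2\pi)$ consists of a set of measure at most $CY^{-1/3}$ and disjoint intervals, called branches. The map $T(a,\cdot)$ sends each branch diffeomorphically onto a cell, up to endpoints. If a density on a branch has a $1$-Lipschitz logarithm, the logarithm of its image density is $CY^{-1/3}$-Lipschitz.*

**Lemma 2.** *There are $R_0,C>0$ and $\kappa\in(0,1/3]$ with the following property. Let $R\ge R_0$, and let $y_0$ be uniform on a cell $[Y_0,Y_0+2\pi)$ and independent of the noise.*

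*(i) If $\Lambda<0$, then $\mathbb P(\mathcal U_{1/R}\cap\mathcal E)\ge1-C(R/Y_0)^\kappa$.*

*(ii) If $\Lambda\ge0$, then $\mathbb P(\mathcal U_{1/R})\le CR^{-1/3}$.*

## 3. Stability determined by the averaged slope

### 3.1. Arbitrary noise, or no noise

**Theorem 1.** *There are $\theta_1,C,\kappa>0$ such that the following holds for $0<\delta\le\theta\le\theta_1$. Let $x_0$ be uniform on $(K-\delta,K+\delta)$ and independent of the noise.*

*(i) If $\Lambda<0$, then $\mathbb P(\mathcal U_\theta\cap\mathcal E)\ge1-C(\delta/\theta)^\kappa$.*

*(ii) If $\Lambda\ge0$, then $\mathbb P(\mathcal U_\theta)\le C\theta^{1/3}$.*

For $\ell=0$, part (i) is essential asymptotic stability in the sense of Melbourne [13]. It can hold while ordinary asymptotic stability fails.

**Proposition 1.** *Let $a\in[0,\frac m{m+1})$ satisfy*
$$\min g_+(a,\cdot)\,\min g_-(a,\cdot)<1<\max g_+(a,\cdot)\,\max g_-(a,\cdot).$$
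*Then every neighbourhood of $K$ contains a two-cycle of $G(a,\cdot)$.*

### 3.2. Noise with a density

Call $K$ *accessible* if, from every $x_0>0$, every neighbourhood of $K$ is visited with positive probability. This is clearly necessary for global stabilization.

**Theorem 2.** *Let $\ell>0$, and let $\xi_1$ have a density.*

*(i) If $\Lambda<0$, then $\mathbb P_x(\mathcal E)\to1$ as $x\to K$, $x\neq K$. If $K$ is also accessible, then $\mathbb P_x(\mathcal E)=1$ for every positive $x\ne K$.*

*(ii) If $\Lambda\ge0$, then $\mathbb P_x(x_n\to K)=0$ for every positive $x\neq K$.*

## 4. Sharpness for deterministic control and discrete noise

Theorem 1(ii) leaves room for a small set of positive measure that stays near $K$. The next theorem removes it. In particular, it covers constant control and Bernoulli noise.

**Theorem 3.** *Fix $\ell\ge0$ and a law of $\xi_1$ with finitely many values. For Lebesgue almost every $\alpha$ allowed by Assumption 2 there is $\theta>0$ such that:*

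*(i) if $\Lambda<0$, then $\mathbb P_x(\mathcal U_\theta\setminus\mathcal E)=0$ for almost every $x$;*

*(ii) if $\Lambda\ge0$, then $\mathbb P_x(\mathcal U_\theta)=0$ for almost every $x$.*

*In case (ii), suppose also that preimages of null sets under the maps $G(a,\cdot)$ in use are null. Then $\mathbb P_x(x_n\to K)=0$ for almost every $x>0$.*

Example 2 shows that "almost every $\alpha$" cannot be replaced by "every $\alpha$".

## 5. Examples

A positive sinusoid with extreme values $p,q$ has geometric mean $(\sqrt p+\sqrt q)^2/4$. We use this in both examples.

**Example 1.** The map of [4, Example 3] is
$$f(x)=\begin{cases}\frac{\pi+2}{\pi-2}\,x,& 0\le x\le1-2/\pi,\\[2pt] 1+(1-x)\big(1.5+0.5\sin\frac1{x-1}\big),&1-2/\pi<x<1,\\[2pt] 1+(1-x)\big(1.25+0.25\sin\frac1{x-1}\big),&1<x<1+2/\pi,\\[2pt] 1-3/\pi,&x\ge1+2/\pi,\end{cases}$$
with $f(1)=1$. Here $L_-=1.5-0.5\sin\varphi$, $L_+=1.25+0.25\sin\varphi$, and controls in $[0,1/2)$ are allowed. Formula (2) gives $\Lambda=\mathbb E\,\lambda(\alpha+\ell\xi_1)$, where
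$$\lambda(a)=\ln\frac{\big(\sqrt{1-2a}+\sqrt{2-3a}\big)\big(\sqrt{1-2a}+\sqrt{1.5-2.5a}\big)}4 .$$
Numerical evaluation gives the following zeros $\alpha_c$ of $\Lambda$.

| Noise | $\alpha_c$ |
|---|---|
| none | 0.1447 |
| uniform on $[-1,1]$, $\ell=0.05$ | 0.1437 |
| symmetric Bernoulli, $\ell=0.05$ | 0.1417 |
| uniform on $[-1,1]$, $\ell=0.135$ | 0.1373 |

The value reported in [4] for both noises with $\ell=0.05$ is $0.142$.

Proposition 1 applies for $0<a<4/15$. Hence, without noise and for $\alpha_c<\alpha<4/15$, the basin of $K$ has Lebesgue density one at $K$, although two-cycles accumulate there. For almost every $\alpha\in(0,\alpha_c)$ the whole basin is null, by Theorem 3. Its last hypothesis holds because $G(\alpha,\cdot)$ is piecewise analytic and nowhere locally constant.

The first three rows concern local stabilization only, since other attractors may exist far from $K$. Numerically, $G(0.144,\cdot)$ has an attracting two-cycle near $\{0.645,1.356\}$.

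The last row is an exact global threshold. Every constant control above $4/15$ stabilizes globally [4, Proposition 1 and Example 3]. Since $\alpha+\ell\ge0.27>4/15$, continuity shows that $K$ is accessible. By Theorem 2, for $\alpha\in[0.135,0.365)$ and any positive $x_0\ne1$, convergence to $K$ has probability one if $\alpha>\alpha_c$ and zero otherwise.

**Example 2.** Let $L_+=4-2\cos\varphi$, $L_-=5-2\cos\varphi$, $\alpha=1/2$ and $\ell=0$. Then $g_+=3/2-\cos\varphi$ and $g_-=2-\cos\varphi$. Both have geometric mean greater than one, so $\Lambda>0$.

Write $y=Y+w/Y$ with $Y\in2\pi\mathbb N$ and $w$ bounded. By Taylor's formula, the steps from the right and from the left of $K$ are
$$(Y,w)\mapsto\big(2Y,\ 4w(1-w)+O(w^3/Y^2)\big),\qquad (Y,w)\mapsto\big(Y,\ w-\tfrac12w^2+O(w^3/Y^2)\big).$$
For large $Y$, the first sends $w\in[0,0.6]$ into $[0,1.1]$, and the second sends $[0,1.1]$ into $[0,0.6]$. So every neighbourhood of $K$ contains an interval of initial values whose solutions stay in that neighbourhood and converge to $K$. The same mechanism appears for Chamberland's map in [12, Lemma 2.4].

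## 6. Conclusions and Discussions

Under Assumptions 1 and 2, the results are as follows.

1. Local stability for typical initial values is decided by the sign of the phase average (2), with or without noise.
2. For noise with a density, almost sure global convergence is equivalent to $\Lambda<0$ together with accessibility.
3. For absent or finite-valued noise, the local criterion is sharp up to null sets for almost every $\alpha$, but in general not for all $\alpha$.

Some questions remain open.

- How large can the exceptional set of $\alpha$ be, and is it empty in Example 1?
- For Bernoulli noise and typical $(\alpha,\ell)$ with $\Lambda<0$, does $\mathbb P_x(\mathcal E)\to1$ as $x\to K$ without averaging over $x$?
- What happens for stronger controls, when $g_\pm$ change sign?

## 7. Appendix

All controls lie in a fixed compact subset of $[0,\frac m{m+1})$. Let $\mathcal P$ be the set of critical points of $L_\sigma$, a finite union of progressions with step $2\pi$. With $h=1/g$,
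$$T_y/y=h_\varphi+O(1/y),\qquad T_{yy}/y=h_{\varphi\varphi}+O(1/y).$$
The zeros of $h_\varphi$ are the points of $\mathcal P$, and they are simple. So the large critical points of $T(a,\cdot)$ are $C^1$ functions $c_k(a)=k+O(1/k)$, $k\in\mathcal P$, with $|c_k'|\le C$.

Let $d=d(a,y)$ be the minimum of $1$ and the distance from $y$ to these critical points. For large $y$,
$$T\asymp y,\qquad T_a\asymp y,\qquad |T_y|\asymp y\,d,\qquad |T_{yy}|+|T_{ya}|+|T_{aa}|\le Cy. \tag{3}$$
Moreover, $|T_{yy}|\asymp y$ within a fixed small distance $d_*$ of $\mathcal P$.

### 7.1. Proofs of Lemma 1 and Proposition 1

Remove from the cell the points with $d<Y^{-1/3}$. At most $C$ intervals remain, and on them $|T_y|\ge Y^{2/3}/C$. The branches are the preimages of the cells contained in their images. Each interval leaves at most two end pieces, of length at most $CY^{-2/3}$. The logarithm of the image density has Lipschitz constant at most
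$$\sup\big(|T_y|^{-1}+|T_{yy}|/T_y^2\big)\le CY^{-1/3}.$$
This proves Lemma 1.

Now prescribe two phases. By Lemma 1, each far cell contains a point $y_0$ within $CY^{-1/3}$ of the first phase whose image $y_1$ has exactly the second. So the continuous function $y_0/y_2=g_+(a,y_0)g_-(a,y_1)$ takes values on both sides of $1$ in that cell. A point where it equals $1$ lies on a two-cycle. ∎

### 7.2. Proofs of Lemma 2 and Theorem 1

We may assume that $R\in2\pi\mathbb N$ and $Y_0\ge R$. Let $Y_n$ be the left end of the cell containing $y_n$. Let $\zeta$ be the first $n\ge1$ such that $Y_n<R$ (an *exit*) or $y_{n-1}$ lies in no branch (a *loss*). Let $\mathcal F_n$ record the controls and branches used before time $n\wedge\zeta$, and the cells up to that time.

By Lemma 1 and induction, on $\{n<\zeta\}$ the conditional density of $y_n$ on its cell is $(1+O(Y_n^{-1/3}))/2\pi$. The control $a_n$ is independent of $y_n$ and $\mathcal F_n$. Also $Y_n/Y_{n+1}=g(a_n,y_n)+O(1/Y_n)$. Let $U$ be an independent uniform phase. Then on $\{n<\zeta\}$,
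$$\mathbb P(\text{loss at } n+1\mid\mathcal F_n)\le CY_n^{-1/3},\qquad
\mathbb E\big[\psi(Y_n/Y_{n+1})\mid\mathcal F_n\big]=\mathbb E\,\psi\big(g_{\sigma_n}(a_0,U)\big)+O(Y_n^{-1/3}), \tag{4}$$
for $\psi(z)=\ln z$ and for $\psi(z)=z^\kappa$.

Put
$$M_\sigma=\mathbb E\,g_\sigma(a_0,U)^\kappa,\qquad \mu=\sqrt{M_+M_-},\qquad V_n=\sqrt{M_{\sigma_n}}\;Y_n^{-\kappa}.$$
Since the sides alternate, $\mathbb E[V_{n+1}\mid\mathcal F_n]=(\mu+O(R^{-1/3}))V_n$ on $\{n<\zeta\}$.

If $\Lambda<0$, choose $\kappa\le1/3$ so small that $\mu<1$. For large $R$ and some $c>0$,
$$\mathbb EV_{n\wedge\zeta}+c\,\mathbb E\sum_{j<n\wedge\zeta}V_j\le V_0 .$$
Thus an exit has probability at most $C(R/Y_0)^\kappa$. By (4), a loss has probability at most $CY_0^{-\kappa}$.

If $\Lambda\ge0$, take $\kappa=1/3$. The slopes are not constant, so Jensen's inequality gives $\mu>e^{\Lambda/3}\ge1$. Therefore
$$c\,\mathbb E\sum_{j<n\wedge\zeta}V_j\le\mathbb EV_{n\wedge\zeta}\le CR^{-1/3},$$
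and a loss has probability at most $CR^{-1/3}$.

In both cases $\sum Y_n^{-1/3}<\infty$ a.s. on $\{\zeta=\infty\}$. By (4), on this event
$$\ln Y_n=-n\Lambda+Z_n+O(1),$$
where $Z_n$ is a martingale with bounded increments and the bound in $O(1)$ is random. Since $Z_n/n\to0$ a.s., part (i) follows.

If $\Lambda\ge0$, then $Y_n\to\infty$ forces $Z_n\to+\infty$. For a martingale with bounded increments this has probability zero [8, Chapter 4]. So, up to a null event, $\mathcal U_{1/R}$ requires a loss. This proves Lemma 2.

In Theorem 1, given the side, $y_0$ has density $1/(\delta y^2)$ on $(1/\delta,\infty)$. In total variation this is within $O(\delta)$ of a mixture of uniform laws on cells with $Y_0\ge1/\delta$. Apply Lemma 2 with $R=1/\theta$. ∎

### 7.3. Proof of Theorem 2

The maps $a\mapsto1/g_\sigma(a,\varphi)$ are diffeomorphisms that depend continuously on $\varphi$ in the $C^1$ norm. So the densities of $1/g_\sigma(a_0,\varphi)$ form a compact family in $L^1$, on which translation is uniformly continuous. Hence, as $y_0\to\infty$, the law of $y_1=y_0/g(a_0,y_0)$ is within $o(1)$ in total variation of a mixture of uniform laws on cells above $y_0/C$.

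The function $G(a,x)$ is strictly monotone in $a$ for positive $x\ne K$. So a solution starting from such an $x$ a.s. never hits $K$.

(i) Lemma 2(i) with $R=R_0$ now gives $\mathbb P_x(\mathcal E)\to1$. Fix an open neighbourhood $D$ of $K$ on which this probability exceeds $1/2$ for $x\ne K$.

A solution stays in the invariant interval $[x_*,x^*]$, where
$$x^*=\max\big(x_0,\max\nolimits_{[0,K]}f\big),\qquad x_*=\min\big(x_0,\min\nolimits_{[K,x^*]}f\big)>0 .$$
The probability of visiting $D$ is lower semicontinuous in the initial value, and it is positive by accessibility. Thus $\mathbb P_x(\mathcal E)\ge c>0$ on $[x_*,x^*]\setminus\{K\}$. By Lévy's zero-one law, $\mathbb P_{x_n}(\mathcal E)\to\mathbf 1_{\mathcal E}$ a.s. Hence $\mathcal E$ has probability one.

(ii) For small $\theta$, Lemma 2(ii) gives $\mathbb P_x(\mathcal U_\theta)\le1/2$ for all $x$. By Lévy's law, $\mathbb P_x(\mathcal U_\theta)=0$. A solution that tends to $K$ without hitting it has a tail in $\mathcal U_\theta$. ∎

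### 7.4. Auxiliary statements for Theorem 3

Restrict $\alpha$ to a compact interval of allowed values, and let $B$ be the finite set of values of $\ell\xi_1$. An *orbit* is any sequence $y_{j+1}=T(a_j,y_j)$ with alternating sides and $a_j\in\alpha+B$. Write $d_j=d(a_j,y_j)$. Orbits are numbered from $1$, except for *critical orbits* $v_0,v_1,\dots$, which start at a critical point $v_0=c_k(a_0)$. Fix
$$\varepsilon=10^{-4},\qquad A=10^5,\qquad N=24A,\qquad \eta=\varepsilon/(2N),\qquad\gamma=\eta/10,$$
and an integer $C_0\ge2$ that is large compared with the constants in (3).

A *profile* is a sequence of integer pairs $(r_j,s_j)$, $1\le j\le n$, with *depths* $r_j\ge0$ and *levels* $s_j>0$. For a critical orbit it also includes $s_0$. An orbit *fits* the profile if
$$|\ln y_j+C_0-s_j|\le2,\qquad |\ln d_j+r_j|\le2,$$
except that at the last index the second condition is relaxed to $\ln d_n+r_n\le2$. An orbit avoiding critical points fits its *exact profile* $r_j=\lfloor-\ln d_j\rfloor$, $s_j=\lceil\ln y_j\rceil+C_0$.

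For a profile, set $t_1=0$ and
$$u_j=\max(r_j,t_j),\qquad t_{j+1}=(u_j+r_j-s_j)^+,$$
$$Q_n=\sum_{j=1}^n(u_j-t_j),\qquad W_n=\sum_{j=1}^nr_j,\qquad S_n=\sum_{j=0}^{n-1}s_j .$$
Informally, an interval of length $e^{-t_j}$ is cut down to length $e^{-u_j}$ and then iterated, and $e^{-Q_n}$ is the fraction that is kept. A time $j$ is *free* if $r_j\ge t_j$, and *bound* otherwise.

Let $z_1=0$ and $z_{j+1}=(z_j+r_j-s_j)^+$. Induction gives $r_j\le u_j\le Q_j+z_j$ and $z_j\le W_{j-1}$. Therefore
$$r_j\le Q_j+z_j,\qquad W_n\le Q_n+2W_{n-1}. \tag{5}$$

**Lemma 3.** *For almost every $\alpha$ there is $R$ such that, among any three consecutive points of an orbit above $R$, one satisfies $d_j>y_j^{-7/8}$.*

For large $R$, such an index has $r_j\le0.9s_j$ in any fitted profile. We call indices with $r_j\le 0.9s_j$ *shallow*.

**Lemma 4.** *There are constants $M,R_1$ with the following properties.*

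*(a) Fix $\alpha$ and a sequence of controls. For almost every $y_1$ whose orbit stays above $R_1$, the exact profile satisfies $Q_n\le\eta W_n+Mn$ for all large $n$.*

*(b) For almost every $\alpha$ there is $R$ as follows. If a critical orbit $v_0,\dots,v_p\ge R$ fits a profile with*
$$W_j\le0.98\,S_j\qquad(2\le j<p), \tag{6}$$
*then $Q_p\le s_0+\eta S_p$.*

**Lemma 5.** *For almost every $\alpha$ there is $R$ such that $W_n\le AQ_n$ for the exact profile of every orbit $y_1,\dots,y_n\ge R$ that avoids critical points.*

### 7.5. Proof of Lemma 3

We use a classical estimate. If $|F''|\asymp1/k$ on an interval of length $O(k)$, then the number of integers $i$ in it with $\operatorname{dist}(F(i),\mathbb Z)\le\delta$ is $O(k\delta+k^{2/3})$. It follows from van der Corput's bound $\sum_ie^{2\pi\sqrt{-1}\,\nu F(i)}=O(\sqrt{\nu k})$ and the Erdős–Turán inequality with $\nu\le k^{1/3}$; see [10].

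Suppose that $d_j\le y_j^{-7/8}$ for $j=1,2,3$. Then $y_1,y_2,y_3$ lie within $O(k^{-7/8})$ of points $k,k',k''\in\mathcal P$. Put $z=1/g(a_1,k)$, so that $dz/d\alpha\asymp1$.

The two slopes $g(a_1,k)$ and $g(a_2,k')$ are decreasing affine functions of $\alpha$. Hence $g(a_2,k')=\beta_1/z+\beta_2$ with $\beta_1>0$, and only finitely many pairs $(\beta_1,\beta_2)$ occur. Since $g_\varphi=0$ on $\mathcal P$,
$$y_2=kz+O(k^{-3/4}),\qquad y_3=k\Phi(z)+O(k^{-3/4}),\qquad\Phi(z):=\frac{z^2}{\beta_1+\beta_2z}.$$
Consequently
$$z=k'/k+O(k^{-7/4}),\qquad k\Phi(k'/k)=k''+O(k^{-3/4}).$$

Now $\Phi''=2\beta_1^2/(\beta_1+\beta_2z)^3\asymp1$. By the classical estimate, for each $k$ only $O(k^{2/3})$ values of $k'$ are possible. So the corresponding $\alpha$ have measure $O(k^{2/3-7/4})=O(k^{-13/12})$. This is summable over $k\in\mathcal P$, and the Borel–Cantelli lemma applies. ∎

### 7.6. Proof of Lemma 4

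Fix a starting side, a word in $B$ and a profile of length $p$. Consider only orbits above a large constant $R_1$ that fit this profile.

In case (a), let $X$ be the set of their initial points in a given unit interval, and write $v_j=y_j$. In case (b), fix a large $k\in\mathcal P$ and assume (6). Let $v_j(\alpha)$ be the orbit of $c_k(a_0)$, and let $X$ be the set of parameters $\alpha\notin E_k$ for which it fits, with $E_k$ defined in Step 1. We first prove
$$\text{(a)}\quad |X|\le C^pe^{-Q_p},\qquad\qquad\text{(b)}\quad |X|\le C^pk^{4\gamma}e^{-Q_p}. \tag{7}$$

*Step 1: the set $E_k$.* Since $v_0$ is critical, (3) gives $v_1'\asymp k$ and $v_1''=O(k)$. There are $O(k)$ parameter intervals $\omega$ on which $v_1$ lies within $d_*$ of a point of $\mathcal P$. On each of them
$$v_2''=T_{yy}\,(v_1')^2+O(k^2),\qquad\text{so}\qquad |v_2''|\asymp k^3 .$$
Let $E_k$ consist of the parameters in these intervals with $d_1<k^{-1-\gamma}$ or $|v_2'|<k^{1-\gamma}$, for some choice of the first two letters of the word. Each interval contributes measure $O(k^{-2-\gamma})$, so $|E_k|=O(k^{-1-\gamma})$.

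If $X\neq\emptyset$, then $e^{r_1}\le Ck^{1+\gamma}$. With (6), this gives
$$W_{p-1}\le0.98\,S_p \tag{8}$$
for every $p\ge 1$.

*Step 2: one iteration.* The *label* of $v_j$ is the index of its nearest critical point together with the side of that point on which $v_j$ lies. Take two elements of $X$ with the same label at time $j$, and let $\Delta$ denote differences between them. Put $\Gamma_j=|\Delta v_j|/|\Delta\alpha|$, with $\Gamma_j=\infty$ in case (a).

We have $|\Delta v_j|\le Ce^{-r_j}+C|\Delta\alpha|$. So there are constants $C_1,H\ge1$ such that
$$\Gamma_j\ge C_1\quad\Longrightarrow\quad|\Delta v_j|\le He^{-r_j}. \tag{9}$$
For $j<p$ and $C_1$ large, also
$$\Gamma_j\ge C_1e^{r_j}\quad\Longrightarrow\quad C^{-1}e^{s_j-r_j}\le\frac{|\Delta v_{j+1}|}{|\Delta v_j|}\le e^{s_j-r_j}. \tag{10}$$

To see (10), note that the critical points move by at most $C|\Delta\alpha|\le CHe^{-r_j}/C_1$. So, with one of the two parameters frozen, $T_y$ has constant sign and size $\asymp v_je^{-r_j}$ between the two points. Changing the parameter adds $O(v_j|\Delta\alpha|)$, which is at most half of the main term. The constant in the upper bound is absorbed by $C_0$.

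*Step 3: the first iteration in case (b).* We have $\Gamma_1\asymp k$, so (9) applies at $j=1$. Let $p\ge 2$. If $e^{r_1}\le k^{1-\gamma}$, then (10) applies too.

Otherwise, parameters with the same label lie in one interval $\omega$ and satisfy $k^{1-\gamma}\le|v_2'|\le Ck^{1+\gamma}$. Add the sign of $v_2'$ to the label. Since $v_2'$ is monotone on $\omega$, the ratio $|\Delta v_2|/|\Delta v_1|$ lies in $[k^{-\gamma}/C,\,Ck^\gamma]$, and so does $e^{s_1-r_1}$. Thus the conclusion of (10) holds at $j=1$ up to a factor $Ck^{2\gamma}$. Refine each first label into at most $Ck^{2\gamma}$ labels, on each of which $v_2$ has diameter at most $He^{s_1-2r_1}$.

By induction, two parameters with the same labels before time $j\le p$ satisfy
$$\Gamma_j\ge C^{-j}k^{-2\gamma}e^{S_j-W_{j-1}}. \tag{11}$$
Indeed, for $2\le j<p$, (11) and (6) give $\Gamma_je^{-r_j}\ge C^{-j}e^{S_j/100}\ge C_1$ when $R_1$ is large. So (10) continues the induction. At $j=p$, (8) gives $\Gamma_p\ge C_1$ in the same way.

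*Step 4: counting.* A *class of order $j$* is a maximal subset of $X$ with given labels at times $1,\dots,j$. Note that $u_{j+1}=\max(r_{j+1},u_j+r_j-s_j)$. So (9), (10) and Step 3 give inductively, on each class of order $j$,
$$\operatorname{diam}v_j\le He^{-u_j},\qquad\operatorname{diam}v_{j+1}\le He^{s_j-r_j-u_j}\quad(\text{the latter for }j<p).$$
Such a class therefore splits into at most $C\exp\big[(s_j-r_j-u_j)^+\big]$ classes of order $j+1$.

Put $\Sigma=\sum_{j=1}^{p-1}(s_j-r_j)$. Then
$$\sum_{j=1}^{p-1}(s_j-r_j-u_j)^+=\sum_{j=1}^{p-1}(s_j-r_j-u_j+t_{j+1})=\Sigma+u_p-Q_p .$$
In case (a) there are at most $C$ classes of order $1$, and each class of order $p$ has diameter at most $C^pe^{-u_p-\Sigma}$. In case (b) these two bounds are $Ck^{1+2\gamma}$ and $C^pk^{2\gamma-1}e^{-u_p-\Sigma}$. Multiplying the number of classes by their diameter proves (7).

*Step 5: summation.* Consecutive levels differ by at most $C$, so there are at most $C^p$ choices of levels and words. Also, the sum of $e^{-\gamma W_p}$ over all depth sequences is at most $C^p$.

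In case (a), the profiles with $Q_p>\eta W_p+Mp$ thus carry total measure at most $C^pe^{-Mp}$. This is summable for large $M$. Only countably many initial points ever reach a critical point. The Borel–Cantelli lemma gives (a).

In case (b), (5) and (8) give $W_p\le Q_p+2S_p$. Suppose that $Q_p>s_0+\eta S_p$. Since $\ln k\le s_0\le S_p$,
$$4\gamma\ln k-Q_p\le-\gamma W_p+6\gamma S_p-(1-\gamma)(s_0+\eta S_p)\le-\gamma W_p-s_0-2\gamma S_p .$$
Sum (7) over these profiles, all words and all $p$. For large $R_1$ the total measure is at most
$$\sum_{p\ge1}C^pk^{-1-2\gamma}R_1^{-2\gamma(p-1)}\le Ck^{-1-2\gamma}.$$
This bound and $|E_k|$ are both summable over $k\in\mathcal P$. The Borel–Cantelli lemma gives (b). ∎

### 7.7. Proof of Lemma 5

Fix $\alpha$ satisfying Lemmas 3 and 4(b). Take $R$ so large that both hold above $R-1$, and that levels change by a factor within $1\pm\varepsilon$ during $N$ steps. We use induction on $n$. For $n=1$ we have $W_1=Q_1$.

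*Step 1: shadowing.* Let $i$ be free and let $1\le p\le n-i$. Suppose that $i+1,\dots,i+p-1$ are bound and $t_{i+p}>0$. Define the shifted profile
$$\bar s_q=s_{i+q}\quad(0\le q\le p),\qquad\bar r_q=\min(r_{i+q},t_{i+q})\quad(1\le q\le p).$$
Bars mark the quantities computed from this profile, starting afresh with $\bar t_1=0$. The recursion for $t_j$ gives
$$t_{i+p}=2r_i-\bar S_p+\bar W_{p-1}. \tag{12}$$

Let $v_0$ be the critical point nearest to $y_i$, and let $v_q$ be its orbit under the same controls. Then
$$|v_q-y_{i+q}|\le\tfrac12e^{-t_{i+q}},\qquad 1\le q\le p.$$
For $q=1$ the left side is at most $Cy_ie^{-2r_i}\le\frac12e^{s_i-2r_i}$. At a bound time, $t_{i+q}\ge r_{i+q}+1$, so the distance is at most $d_{i+q}/2$. By (3) and the choice of $C_0$, the next step multiplies it by at most $e^{s_{i+q}-r_{i+q}}$.

It follows that $v_0,\dots,v_p$ stays above $R-1$ and fits the shifted profile.

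*Step 2: the shifted profile satisfies*
$$\bar r_1\le(1+\eta)s_i,\qquad\bar W_q\le0.98\,\bar S_q\quad(2\le q\le p). \tag{13}$$
We argue by induction on $q$, writing $s=s_i$. The earlier cases supply (6), so Lemma 4(b) gives $\bar Q_q\le s+\eta\bar S_q$. For $q=1$ this is the first claim.

Let $2\le q\le N$. Then $\bar Q_q\le(1+\varepsilon)s$. By (5), $\bar z_{j+1}\le2\bar z_j+2\varepsilon s$ for $j<q$. If $j$ is shallow and $\bar z_j\le6\varepsilon s$, then $\bar z_{j+1}=0$. By Lemma 3, at most two consecutive indices fail to be shallow. Hence $\bar z_j\le6\varepsilon s$ and $\bar r_j\le(1+7\varepsilon)s$ for all $j\le q$.

Because $v_0$ is critical, Lemma 3 gives at least $\lfloor(q+1)/3\rfloor\ge q/4$ shallow indices among $1,\dots,q$. Thus
$$\bar W_q\le qs\big[\tfrac34(1+7\varepsilon)+\tfrac14\cdot0.9(1+\varepsilon)\big]\le0.976\,qs\le0.98\,\bar S_q .$$

Let $q>N$. Up to index $q-1$, the shifted profile is the exact profile of the shorter orbit $y_{i+1},\dots,y_{i+q-1}$. The induction on $n$ gives $\bar W_{q-1}\le A\bar Q_q$. Also $\bar S_q\ge Ns/2=12As$. By (5),
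$$\bar W_q\le3A(s+\eta\bar S_q)\le\tfrac12\bar S_q .$$
This proves (13).

*Step 3: summing the depths.* For $p\ge2$, (12) and (13) give
$$t_{i+p}+\bar r_p+\tfrac1{50}\bar W_p\le2r_i. \tag{14}$$
So the run of bound times following a free time $i$ has total depth at most $100r_i$. For a run of length one this follows from $r_{i+1}<t_{i+1}\le2r_i$.

Now let $i+p$ be the next free time after $i$, and suppose that $t=t_{i+p}>0$. Then $\bar r_p=t$.

- If $p\ge2$, then (14) gives $t\le\frac{100}{101}r_i$.
- If $p=1$, then $t=2r_i-s_i$ and $t\le(1+\eta)s_i$, so $t\le(1+\eta)r_i$.
- If $p=1$ and $i$ is shallow, then $t\le\frac89r_i$.

List the free times as $1=i_1<i_2<\cdots$, and put $q_l=r_{i_l}-t_{i_l}$. Then $\sum q_l=Q_n$, $r_{i_1}=q_1$, and
$$r_{i_{l+1}}\le\chi_l\,r_{i_l}+q_{l+1},\qquad \chi_l\le1+\eta .$$
By Lemma 3, among any three consecutive factors $\chi_l$ one can be taken to be at most $100/101$. So the product of any three consecutive factors is at most $0.991$, and
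$$\sum_lr_{i_l}\le\frac{3(1+\eta)^2}{1-0.991}\,Q_n\le400\,Q_n .$$
Adding the bound times gives $W_n\le101\cdot400\,Q_n\le AQ_n$. ∎

### 7.8. Proof of Theorem 3

Fix $\alpha$ as in Lemma 5, take $R\ge R_1$ large, and put $\theta=1/R$. We continue to number solutions from $1$.

Let $\mathcal B=\mathcal U_\theta\setminus\mathcal E$ if $\Lambda<0$, and $\mathcal B=\mathcal U_\theta$ otherwise. Let $b$ be the probability of $\mathcal B$ as a function of the initial state. For large $R$, Lemma 2 shows that
$$\text{the mean of } b \text{ over any cell above } R-2\pi \text{ is at most } 1/2. \tag{15}$$
When $\Lambda<0$, we use the lemma here with the fixed level $R_0$.

Suppose that $b$ is not zero almost everywhere. Every tail of a solution in $\mathcal B$ is in $\mathcal B$. So by Lévy's law, $b(y_n)\to1$ a.s. on $\mathcal B$. By Fubini's theorem there are a sequence of controls, an integer $n_0$ and a set $F$ of positive measure with the following property: orbits starting in $F$ stay above $R$ and satisfy $b(y_n)\ge3/4$ for all $n\ge n_0$.

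Choose a Lebesgue density point $y_1\in F$ for which Lemma 4(a) holds. Since $A\eta\le1/2$, Lemma 5 gives $W_n\le2AMn$ for large $n$. Thus $W_n-4AMn\to-\infty$, and this sequence reaches a new minimum infinitely often. At each such $n$,
$$\sum_{j=i}^nr_j\le4AM(n-i+1)\qquad(1\le i\le n).$$
By (3), with $C$ independent of $R$,
$$d_i\ge C^{-(n-i+1)},\qquad\prod_{j=i}^n\tfrac12|T_y(a_j,y_j)|\ge(R/C)^{n-i+1}.$$

Put $\rho_{n+1}=2\pi$ and $\rho_i=2\rho_{i+1}/|T_y(a_i,y_i)|$. For large $R$ we get $\rho_i/d_i\le R^{-(n-i+1)/2}$. By (3), on the $\rho_i$-neighbourhood of $y_i$ the derivative $T_y$ varies by a relative amount at most $CR^{-(n-i+1)/2}$. So this neighbourhood is mapped diffeomorphically over the $\rho_{i+1}$-neighbourhood of $y_{i+1}$.

Hence some interval $J_n\ni y_1$ is mapped in $n$ steps onto $[y_{n+1}-2\pi,\,y_{n+1}+2\pi]$, with distortion at most $2$, and $|J_n|\to0$. The image contains a cell. Since $y_1$ is a density point, the image of $F$ fills a fraction $1-o(1)$ of that cell. The mean of $b$ over the cell is then at least $3/4-o(1)$, which contradicts (15). This proves (i) and (ii).

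For the last assertion, a solution tending to $K$ either hits $K$ or has a tail in $\mathcal U_\theta$. If this has positive probability, some finite word of controls sends the initial value into the null set $\{K\}\cup\{b>0\}$. There are countably many words, and each preimage is null. ∎
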